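# Learning alternations from random words despite exceptions: a dichotomy at modulo counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning tier-based functions assume exceptionless data and visible underlying forms. We study two-way alternations conditioned by a fixed finite memory, where the learner does not know how each of $N$ symbols acts on that memory. The symbols may be segments, or morphemes whose underlying forms are hidden. Words consist of $r$ independent symbols from one arbitrary, unknown distribution, and each word is labelled with the alternant it selects. If the memory is aperiodic (incapable of modulo counting), an analysis with error $\varepsilon$ can be found in time polynomial in $N$, $r$ and $1/\varepsilon$, despite random exceptions. With arbitrary exceptions, the accuracy of the best analysis can be matched to within $\varepsilon$ in time $(Nr)^{\mathcal{O}(\log(1/\varepsilon))}$. Both exponents depend on the memory. If the memory is not aperiodic, no statistical query learner is efficient. Along the way, we characterize aperiodic monoids as those whose random products have low-degree approximations uniformly in word length and symbol frequencies.

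## 1 Introduction

Many phonological processes are subsequential functions, but few subsequential functions resemble phonological processes. One explanation is that attested processes come from smaller classes that are easier to learn. For long-distance processes, the leading candidates are the Tier-based Strictly Local (TSL) functions and their multi-tiered relatives (Burness et al., 2021).

Burness and McMullin (2021b) support this explanation by learning total output-oriented TSL$_2$ functions in quadratic time, against the cubic time of the subsequential learner of Oncina et al. (1993). They also recall a separate argument for tier-based models, namely that these exclude behaviours such as modulo counting. Two questions follow. How much can a learner gain by giving up expressiveness? And is counting what it has to give up?

The questions are most pressing for imperfect data. One exceptional word can make their learner evict a genuine tier element, and the learner must be handed underlying forms. Work on these difficulties covers noise in string extension learning (Wu and Heinz, 2023), underlying forms for restricted local processes (Hua and Jardine, 2021), and an empirically evaluated tier learner that tolerates exceptions (Belth, 2024).

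We answer both questions for two-way alternations over words of $r$ independent, identically distributed symbols. Fix a finite memory, and hide the way each of $N$ symbols acts on it. A hidden tier is one special case and a hidden lexicon is another. We prove the following, with constants and exponents that depend on the memory.

- If the memory cannot count, an explicit analysis with error $\varepsilon$ can be learned from statistical queries, and hence with random exceptions, in time polynomial in $N$, $r$ and $1/\varepsilon$ (Theorem 3).
- If the memory cannot count and the exceptions are arbitrary, a predictor within $\varepsilon$ of the best analysis can be learned in time $(Nr)^{\mathcal{O}(\log(1/\varepsilon))}$ (Theorem 2).
- If the memory can count and $N>8r$, statistical query learners need $(N/8r)^{\Omega(r)}$ queries or inverse precision in the worst case, even without exceptions (Theorem 4).

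The positive results cover input-oriented TSL functions with any fixed window and any fixed number of interacting tiers, under an arbitrary hidden lexicon.

The closest general result that we know of comes from circuit complexity. Aperiodic products have constant-depth circuits (Chandra et al., 1985). Such circuits have approximations of degree polylogarithmic in $r$, which give quasi-polynomial learners (Linial et al., 1993; Kalai et al., 2008; Blais et al., 2010). Theorem 1 removes all dependence on $r$ from the degree, for identically distributed symbols. Polynomial statistical query learners were known for shuffle ideals, a particular aperiodic family, with no bound on the number of states (Angluin et al., 2013; Chen, 2014). Our lower bound adapts the standard argument for parities (Kearns, 1998); see Giapitzakis et al. (2025) for related bounds on automata. The main contribution is therefore that counting is the *only* obstacle in this setting.

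Section 2 gives the definitions. Section 3 proves the approximation theorem and treats arbitrary exceptions. Section 4 gives the polynomial learner, Section 5 the lower bound, and Section 6 discusses limitations.

## 2 Preliminaries

### 2.1 Notation

The alphabet $\Sigma$ has $N\ge2$ symbols. We write $w[i\leftarrow a]$ for $w$ with its $i$-th symbol replaced by $a$. Given a distribution $\mu$ on $\Sigma$, put $\mu(w)=\prod_i\mu(w_i)$, and let $\mu^r$ be the resulting distribution on $\Sigma^r$. A *prefix code* is a set of words none of which is a proper prefix of another.

A finite monoid or semigroup is *aperiodic* if each element $x$ satisfies $x^j=x^{j+1}$ for some $j$. This stable power is written $x^\omega$, and it is idempotent. In a monoid $M$, write $x\preceq y$ if $x\in MyM$, and $x\sim y$ if $x\preceq y\preceq x$. We say that $y$ is *strictly above* $x$ if $x\preceq y$ and $x\not\sim y$. The following facts are standard (Pin, 1986).

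**Lemma 1.** Finite monoids
*In a finite aperiodic monoid $M$:*

(a) *if $xy\sim x$ then $x\in xyM$, and if $xy\sim y$ then $y\in Mxy$;*

(b) *if $xM=yM$ and $Mx=My$ then $x=y$;*

(c) *if $xy=1$ then $x=y=1$.*

*A finite monoid that is not aperiodic has a subsemigroup that is a cyclic group of prime order.*

### 2.2 Memories and alternations

**Definition 1.** Alternation
*A* memory *is a finite monoid $M$, and $n$ denotes its size. An* assignment *is a map $\varphi:\Sigma\to M$, extended multiplicatively to words. We call $\varphi(w)$ the* value *of $w$. An $M$-*alternation *is a function $F=g\circ\varphi$ with $g:M\to\{-1,+1\}$.*

Take a subsequential transducer, and let $M$ be the monoid of maps that input strings induce on its states. What the transducer writes for a given suffix after reading $w$ depends only on the value of $w$. Whether that suffix takes a particular shape is thus an $M$-alternation.

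For example, let a suffix agree with the last sibilant before it. The memory is $\{1,\text{s},\text{ʃ}\}$, where a product equals its last factor other than $1$. The tier consists of the symbols not assigned $1$, so finding an assignment generalizes finding a tier.

Now let the visible symbols be morpheme labels, which a hidden lexicon maps to underlying strings. Assigning each label the value of its underlying string gives an alternation over the same memory, however large the lexicon is.

Every input-oriented TSL$_k$ function, on one tier or several, has an aperiodic memory. This is because $wu^k$ and $wu^{k+1}$ have the same last $k-1$ symbols on every tier. Output-oriented functions may or may not have one (see Lambert and Heinz, 2024). Sibilant harmony controlled by the first sibilant does. The function that rewrites successive $a$'s alternately as $b$ and $c$ does not.

### 2.3 Exceptions

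The *error* of a hypothesis is the probability that it disagrees with the target on a random word. All our learners that use examples succeed with probability $1-\delta$, and we suppress a factor polynomial in $\log(1/\delta)$ from their runtimes.

**Definition 2.** Statistical query (Kearns, 1998)
*A* statistical query *with* tolerance $\tau$ *is a function $\psi(w,y)\in[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb{E}\,\psi(w,F(w))$.*

With *random exceptions*, each label is flipped independently with probability $\eta\le\eta_0<1/2$. Kearns (1998) proved that a polynomial-time learner using queries of inverse polynomial tolerance can be simulated from such examples. The simulation takes time polynomial also in $1/(1-2\eta_0)$.

With *arbitrary exceptions*, nothing is assumed about the labels. Error is then measured against the observed labels, and $\mathrm{opt}$ denotes the least error of any function in the class. We use the regression theorem of Kalai et al. (2008). Suppose that inputs are vectors of $m$ bits, and that each $F$ in the class has a polynomial $P$ of degree at most $k$ with $\mathbb{E}(F-P)^2\le\varepsilon^2$. Then a predictor with error at most $\mathrm{opt}+\varepsilon$ can be learned in time polynomial in $m^k$ and $1/\varepsilon$.

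## 3 Tolerating arbitrary exceptions

### 3.1 Bounding the effect of substitutions

An aperiodic memory can be sensitive to every position of a word, as when it checks membership in $(ab)^*$. We show that such words are rare under every choice of $\mu$.

**Definition 3.** Sensitivity
*Given $\varphi$ and $\mu$, the* sensitivity *of $w$ is*

$$s(w)=\sum_{i=1}^{|w|}\mu\big(\{a:\varphi(w[i\leftarrow a])\ne\varphi(w)\}\big).$$

It helps to consider all lengths together. Fix $0<\theta<1$ and give $w$ the weight $\pi(w)=\theta^{|w|}\mu(w)$. For a set of words $L$, put $\pi(L)=\sum_{w\in L}\pi(w)$ and $s(L)=\sum_{w\in L}\pi(w)s(w)$. Both sums are finite. We use three facts.

- **(F1)** $s(uv)\le s(u)+s(v)$, and $s(a)\le1$ for a symbol $a$.
- **(F2)** A prefix code has weight at most $1$.
- **(F3)** $\pi(w)\mu(a)=\pi(w[i\leftarrow a])\mu(w_i)$.

Let $L_m=\varphi^{-1}(m)$. The next proof follows the induction on ideals of Schützenberger (1965), which Aaronson et al. (2019) also use to bound query complexity.

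**Lemma 2.** Conditional sensitivity
*Let $M$ be aperiodic and let $C=(88n)^n$. For all $\varphi,\mu,\theta$ and all $m\in M$, we have $s(L_m)\le C\,\pi(L_m)$.*

*Proof.* We prove the bound with $(88n)^h$ in place of $C$, by induction on the number $h$ of elements strictly above $m$.

If $h=0$, then $m=1$ by Lemma 1(c), and $L_m$ consists of the words over the symbols of value $1$. If these symbols have total probability $x$, then

$$s(L_m)/\pi(L_m)=(1-x)\theta x/(1-\theta x)\le1.$$

Let $h\ge1$ and put $K=(88n)^{h-1}+1$. Call a word *high* if its value is strictly above $m$, *level* if its value is $\sim m$, and *low* otherwise. The empty word is high. Factors of high words are high, and any word with a low factor is low.

*Step 1: pieces.* A *block* is a word $ua$ that is not high, where $u$ is high and $a\in\Sigma$. The blocks form a prefix code $B$. Every word factors uniquely into *pieces* $b_1\cdots b_kz$, with $b_j\in B$ and $z$ high.

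The blocks of a given value form a disjoint union of sets $L_xa$ with $x$ strictly above $m$. By induction and (F1), their $\pi$-average sensitivity is at most $K$. The same holds for the high words of a given value. Once the sequence of values of the pieces is fixed, the pieces are independent under $\pi$. This gives the following principle.

> **(P)** Suppose that membership in $L$ depends only on the sequence of values of the pieces. Select at most $j$ pieces of each word, as a function of that sequence. Then the $\pi$-weighted sum over $L$ of the sensitivities of the selected pieces is at most $jK\pi(L)$.

The mirror image of (P), for factorization from the right, holds as well.

*Step 2: substitutions that do not make the word low.* Let $w\in L_m$. Let $u$ and $v$ be its shortest non-high prefix and suffix. Both are level. Suppose that a substitution preserves the values of $u$ and $v$, and yields a word $w'$ that is not low. Then $w'$ is level. Lemma 1(a) gives

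$$\varphi(w')M=\varphi(u)M=mM,\qquad M\varphi(w')=M\varphi(v)=Mm,$$

so $\varphi(w')=m$ by Lemma 1(b). Substitutions of this kind therefore contribute at most $s(u)+s(v)$ to $s(w)$. By (P) and its mirror image, they contribute at most $2K\pi(L_m)$ to $s(L_m)$.

*Step 3: the remaining substitutions are local.* If $y$ is level and neither $xy$ nor $yz$ is low, then $xyz$ is not low. Indeed, Lemma 1(a) gives $\varphi(y)\in M\varphi(xy)$, so $m\preceq\varphi(yz)\preceq\varphi(xyz)$.

Let $w=b_1\cdots b_kz\in L_m$ and $2\le j\le k-1$. Apply this observation first with $y=b_{j-1}$ and then with $y=b_{j+1}$. It shows that a substitution in $b_j$ can make $w$ low only by making $b_{j-1}b_jb_{j+1}$ low.

For blocks $b,c,d$ with $bcd$ not low, let $\kappa(b,c,d)$ be the sum of $\mu(a)$ over substitutions $(i,a)$ inside $c$ that make $bcd$ low. Put $\kappa=0$ for other triples. Define

$$\rho=\sum_{b,c,d\in B}\pi(bcd)\kappa(b,c,d),\qquad G=\pi(\{x\in B^*:x\text{ is not low}\}).$$

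*Step 4: $G\rho\le36K$.* Let $Y$ consist of the low words $xa$ such that $a\in\Sigma$ and $x$ is a non-low word with at most four blocks. This is a prefix code. By (P) and (F1), $s(Y)\le(5K+1)\pi(Y)\le6K\pi(Y)$.

Take a substitution $(i,a)$ counted in $\rho$. Let $a_0$ be the symbol it replaces, and let $y$ be the shortest low prefix of the result. The prefix $y$ includes position $i$. Every non-high factor of the result includes position $i$ or the last position of $b$, $c$ or $d$. There are thus at most four disjoint such factors, and so $y\in Y$.

Write $bcd=y[i\leftarrow a_0]\cdot t$. By (F3), the substitution contributes $\pi(y)\mu(a_0)\pi(t)$ to $\rho$. For fixed $(y,i,a_0)$, the possible words $t$ form a prefix code, because $B^3$ does. Also, $y[i\leftarrow a_0]$ is not low, so its value differs from that of $y$. By (F2),

$$\rho\le s(Y)\le6K\pi(Y).$$

Next, fix a residue modulo $6$. Consider the words $xy$ where $y\in Y$, and $x\in B^*$ is not low and has a number of blocks with that residue. Suppose that one of $xy$ and $x'y'$ is a prefix of the other. If $x\neq x'$, then one of them, say $x'$, extends the other by at least six blocks. Since $y$ has at most five blocks, it is then a factor of $x'$. This is impossible because $x'$ is not low. Hence $x=x'$ and $y=y'$.

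These words are therefore distinct and form a prefix code. Summing (F2) over the residues gives $G\pi(Y)\le6$, and so $G\rho\le36K$.

*Step 5: summation.* For $w=b_1\cdots b_kz\in L_m$, put $p_j=\varphi(b_1\cdots b_j)$. Call $b_j$ *repeating* if $2\le j\le k-1$ and $p_{j-2}=p_l$ for some $l\ge j+1$. At most $3n+3$ pieces are not repeating: $b_1$, $b_k$, $z$, and three for each possible value of $p_{j-2}$. By (P), substitutions in these pieces contribute at most $(3n+3)K\pi(L_m)$.

For a repeating $b_j$ with $p_{j-2}=p$, write

$$w=x_0\,x_1\,(b_{j-1}b_jb_{j+1})\,x_2\,x_3.$$

Here $x_0$ is the shortest initial sequence of blocks with value $p$. The word $x_2$ is the shortest, possibly empty, sequence of blocks after the triple that brings the value of the prefix back to $p$.

Fix $p$ and sum $\pi(w)\kappa(b_{j-1},b_j,b_{j+1})$ over these decompositions.

- Given what precedes it, $x_2$ ranges over a prefix code, giving a factor of at most $1$.
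- The triple gives a factor of at most $\rho$, and $x_1$ a factor of at most $G$.
- The word $x_0x_3$ lies in $L_m$ and determines $(x_0,x_3)$, giving a factor of at most $\pi(L_m)$.

By Steps 3 and 4, substitutions in repeating blocks that make $w$ low contribute at most $36nK\pi(L_m)$, summed over all $p$.

Altogether, $s(L_m)\le(39n+5)K\pi(L_m)\le(88n)^h\pi(L_m)$. □

### 3.2 From sensitivity to low degree

We use the orthogonal decomposition of a real function on $(\Sigma^t,\mu^t)$ (O'Donnell, 2014, chapter 8). It writes $F=\sum_SF_S$ over sets $S$ of positions, where $F_S$ depends only on the positions in $S$. The projection $F\mapsto F_S$ is a tensor product of projections at single positions, and

$$\sum_S|S|\,\mathbb{E}F_S^2=\frac12\sum_i\mathbb{E}_{w\sim\mu^t,\,a\sim\mu}\big(F(w)-F(w[i\leftarrow a])\big)^2.\tag{1}$$

For $F$ defined on $\Sigma^*$, let $T_t(F,k)=\sum_{|S|\ge k}\mathbb{E}F_S^2$, computed at length $t$. This is the mean squared error of keeping only the terms of degree below $k$. Put $W_k(F)=\sum_t\theta^tT_t(F,k)$.

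**Lemma 3.** Geometric decay
*Let $M$ be aperiodic and let $F=g\circ\varphi$ for any $g:M\to\mathbb{R}$. Then $W_{4Ch}(F)\le2^{-h}W_0(F)$ for every integer $h\ge0$.*

*Proof.* The squared difference in (1) vanishes when the value is unchanged. Otherwise it is at most $2F(w)^2+2F(w[i\leftarrow a])^2$. By (F3) and Lemma 2,

$$\sum_{k\ge1}W_k(F)\le2\sum_m g(m)^2s(L_m)\le2C\,W_0(F).$$

Since $W_k$ is nonincreasing in $k$, we obtain

$$W_{4C}(F)\le\tfrac12W_0(F).\tag{2}$$

Now fix $j\ge1$. On functions of $i$ positions, let $\Pi_i$ project onto the components with $|S|=j$ and $i\in S$. For $u\in\Sigma^i$, define $F^u(v)$ by applying $\Pi_i$ to the function $u'\mapsto F(u'v)$ and evaluating at $u$. Classifying each set by its $j$-th smallest position gives

$$W_{j+k}(F)=\sum_{|u|\ge1}\pi(u)\,W_k(F^u)\qquad(k\ge0).$$

Each $F^u$ is a linear combination of the functions $v\mapsto F(u'v)$. It therefore depends only on $\varphi(v)$, and (2) applies to it. Comparing $k=4C$ with $k=0$ yields $W_{j+4C}(F)\le W_j(F)/2$. The lemma follows by induction. □

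**Theorem 1.** *Let $M$ be a finite monoid of size $n$. If $M$ is aperiodic, then every $M$-alternation $F$ satisfies*

$$T_r(F,8Ch)\le6n\,2^{-h}$$

*for all distributions $\mu$ and all integers $r,h\ge1$, where $C=(88n)^n$. If $M$ is not aperiodic, then some $M$-alternation and some $\mu$ satisfy $T_r(F,r)\ge2/n$ for all $r\ge1$.*

*Proof.* Let $M$ be aperiodic and put $k=4Ch$. For $m\in M$, define $F^{\mathrm{L}}_m(u)=g(\varphi(u)m)$ and $F^{\mathrm{R}}_m(v)=g(m\varphi(v))$.

Cut the $r$ positions after position $t$. A set of at least $2k$ positions has at least $k$ on one side. Conditioning on the symbols on the other side gives

$$T_r(F,2k)\le\sum_m\big(T_t(F^{\mathrm{L}}_m,k)+T_{r-t}(F^{\mathrm{R}}_m,k)\big).\tag{3}$$

Choose $\theta=r/(r+1)$, so that $\theta^{-r}<3$. Each of the $2n$ functions $F'$ on the right has $W_0(F')=r+1$. Lemma 3 gives $\sum_{t=0}^rT_t(F',k)\le3(r+1)2^{-h}$. Averaging (3) over $t=0,\dots,r$ proves the first claim.

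Otherwise, $M$ contains a group of prime order $p\le n$. Take one equiprobable symbol for each group element, and let $g$ be $+1$ only at the identity of the group. The value of a word is independent of any $r-1$ of its positions. Hence $T_r(F,r)=\operatorname{Var}F=4(p-1)/p^2\ge2/n$. □

Because the decay is exponential, the learner can also cope with gaps in the domain and with bounded departures from independence.

**Theorem 2.** *Fix $n$, and let $\Lambda\ge1$ and $0<\varepsilon\le1/2$ be given. Suppose that each word $w$ has probability at most $\Lambda\,\ell(|w|)\mu(w)$, for unknown distributions $\mu$ on $\Sigma$ and $\ell$ on $\{1,\dots,r\}$. The labels may be arbitrary. Then a predictor with error at most $\mathrm{opt}+\varepsilon$ can be learned in time $(Nr)^{\mathcal{O}_n(\log(\Lambda/\varepsilon))}$. Here $\mathrm{opt}$ ranges over all alternations with aperiodic memories of size at most $n$.*

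*Proof.* Encode a word with one bit for each pair of a position and a symbol, and one bit for each possible length. Let $h=\lceil\log_2(6n\Lambda/\varepsilon^2)\rceil$.

For any competing $F$ and each length $t$, Theorem 1 gives a polynomial of degree below $8Ch$ with mean squared error at most $\varepsilon^2/\Lambda$ under $\mu^t$. Multiply each polynomial by its length bit and add them. The sum has degree at most $8Ch$, and its mean squared error under the actual distribution is at most $\varepsilon^2$. Apply the regression theorem of Section 2.3. □

## 4 Identifying an assignment

### 4.1 Overview of the process

The predictor of Theorem 2 is not itself a grammar. For random exceptions we can return an assignment, in fully polynomial time.

Burness and McMullin (2021b) consult a prefix tree as an oracle and sort the evidence into bins. We consult a table indexed by a short prefix and a short suffix, whose entries are average labels. Throughout this section, $M$ is aperiodic, $F=g\circ\varphi$ is the target, and $d=6(n+1)2^n$.

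**Definition 4.** Edge distance
*Let $\nu$ be a distribution with support $\Gamma\subseteq\Sigma$. For $u,v\in\Gamma^*$ with $|uv|\le\min(d,r)$, put*

$$A(u,v)=\mathbb{E}_{x\sim\nu^{r-|uv|}}F(uxv).$$

*For $a,b\in\Gamma$, let $\operatorname{dist}(a,b)$ be the largest absolute change in $A(u,v)$ caused by replacing one occurrence of $a$ in $u$ or $v$ with $b$.*

This distance obeys the triangle inequality, and it is zero for symbols of equal value. We will show that nearby symbols are almost always interchangeable, even in the middle of a word. For $0<p\le1$, define

$$q(p)=\frac1n\left(\frac{p}{(n+1)^3}\right)^{6(n+1)},\qquad \tau(p)=\frac{q(p)^{n^2}}{n^2}.$$

**Algorithm 1:** Assignment induction
**Data:** $M$, $r$, $\varepsilon$, and statistical queries under $\mu^r$
**Result:** An $M$-alternation

Set $p=\varepsilon/(10r)$, $\tau=\tau(p)$ and $\gamma=\tau/(80Nr)$.

1. Estimate each $\mu(a)$ to within $\gamma$ by a nonnegative multiple $\hat\mu(a)$ of $\gamma$. Let $\Gamma=\{a:\hat\mu(a)\ge2\gamma\}$, and let $\nu$ be $\mu$ conditioned on $\Gamma$.
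2. Estimate each $A(u,v)$ to within $\tau/10$, and hence each distance to within $\tau/5$.
3. Choose a maximal set of *centres* in $\Gamma$ whose estimated distances all exceed $\tau/5$. Put each symbol of $\Gamma$ in the bin of a centre at estimated distance at most $\tau/5$. Put $\Sigma-\Gamma$ in one further bin.
4. The *profile* of an assignment records, for each bin and each $m\in M$, the total $\hat\mu$-weight of the symbols in that bin that are assigned $m$. List one assignment for each attainable profile.
5. For each listed $\varphi'$ and each $g':M\to\{-1,+1\}$, estimate the error of $g'\circ\varphi'$ to within $\varepsilon/4$. Return the best.

### 4.2 Proofs of correctness/efficiency

An entry $A(u,v)$ averages over the value of the middle of the word. In a group, such averaging can erase all information. The next lemma shows that in an aperiodic semigroup enough of it can be undone.

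For a semigroup $H$, let $H^1$ be $H$ with an identity adjoined. We treat distributions on $H$ as formal linear combinations, and extend products and real functions linearly.

**Lemma 4.** Undoing an average
*Let $H$ be an aperiodic semigroup with at most $n$ elements. Let $X$ be a distribution on $H$ with $X(x_0)\ge q>0$. Suppose that $\Phi:H\to\mathbb{R}$ satisfies $|\Phi(\alpha X\beta)|\le\sigma$ for all $\alpha,\beta\in H$. Then, for every idempotent $e\in H^1x_0H^1$ and every $m\in H^1eH^1$,*

$$|\Phi(m)|\le n^2q^{-n^2}\sigma.$$

*Proof.* Let $U(e)$ be the maximum of $|\Phi|$ on $H^1eH^1$. We show that $U(e)\le hnq^{-nh}\sigma$ by induction on $h=|eHe|$.

The set $eHe$ is an aperiodic monoid with identity $e$. By Lemma 1(c), the set $I=eHe-\{e\}$ is closed under multiplication by $eHe$ on either side. Write $e=xx_0y$ with $x,y\in H^1$. Then

$$exXye=ce+Z,$$

where $q\le c\le1$ and $Z$ is a nonnegative combination of elements of $I$ with total mass $1-c$. With $Z^0=e$, telescoping gives

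$$c^ne=(exXye)\sum_{j=0}^{n-1}c^{n-1-j}(-Z)^j+(-Z)^n.\tag{4}$$

In a product of $n$ elements of $I$, two nonempty prefixes have the same value, since $|I|<n$. The factor $z$ between them can be replaced by $f=z^\omega$. Every element in the support of $Z^n$ thus lies in $H^1fH^1$ for some idempotent $f\in I$. Such an $f$ lies in $H^1x_0H^1$ and satisfies $fHf\subseteq I$, so the induction hypothesis applies to it.

Multiply (4) on both sides by arbitrary elements of $H^1$ and apply $\Phi$. This gives

$$q^nU(e)\le n\sigma+(h-1)nq^{-n(h-1)}\sigma,$$

which proves the claim. The inequality also holds when $h=1$, since then $Z=0$. □

**Lemma 5.** Evidence at the edges
*Let $a,b\in\Gamma$. Suppose that, for some position $i$, we have $F(w[i\leftarrow a])\ne F(w[i\leftarrow b])$ with probability at least $p$ under $\nu^r$. Then $\operatorname{dist}(a,b)\ge\tau(p)$.*

*Proof.* If $r\le d$, the table contains whole words and the distance is $2$. Assume that $r>d$. By symmetry, assume also that at least $(r-1)/2$ positions follow $i$.

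We first deal with lengths, using the standard device of the stable semigroup. In the monoid of subsets of $M$, some power $H=\varphi(\Gamma)^D$ with $1\le D\le2^n$ is idempotent. So $H$ is an aperiodic semigroup, and $\varphi(\Gamma^{jD})=H$ for all $j\ge1$.

Write the part of $w$ after position $i$ as $zv$, where $D$ divides $|z|$ and $|v|<D$. Then $|z|\ge r/2-D\ge r/3$. By averaging, we can fix $v$ and the part before position $i$ so that disagreement still has probability at least $p$ over $z$. Replace the part before $i$ by a word $u\in\Gamma^*$ of the same value, with $|u|<2D$ and $|u|\equiv i-1\pmod D$. For $m\in H$, put

$$\Phi(m)=g\big(\varphi(ua)\,m\,\varphi(v)\big)-g\big(\varphi(ub)\,m\,\varphi(v)\big).$$

Then $|\Phi(\varphi(z))|=2$ with probability at least $p$.

Let $t=r-|u|-1-|v|-2D$, which is a positive multiple of $D$. Let $X$ be the distribution of values under $\nu^t$. Any $\alpha,\beta\in H$ are the values of words $u',v'\in\Gamma^D$, and the words $uau'$ and $v'v$ have total length below $5D\le d$. Hence

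$$|\Phi(\alpha X\beta)|=|A(uau',v'v)-A(ubu',v'v)|\le\operatorname{dist}(a,b).$$

It remains to supply $e$ and $x_0$ for Lemma 4. Cut $z$ at fixed positions into $n+1$ parts, whose lengths are multiples of $D$ and are at least $|z|/(2n+2)$. Two of the $n+1$ prefixes ending at the ends of these parts have the same value. If the interval between them has value $y$, then $\varphi(z)\in H^1y^\omega H^1$.

There are at most $(n+1)^3$ choices of the interval and of $y$. One choice therefore has both of the following properties, where $e=y^\omega$.

- The interval has value $y$ with probability at least $p/(n+1)^3$.
- Some $m\in H^1eH^1$ has $|\Phi(m)|=2$.

The interval has length at least $r/(6n+6)$. Concatenate $6(n+1)$ independent words of that length. All of them have value $y$ with probability at least $n\,q(p)$. In that event, the value $x$ of the first $t$ symbols satisfies $e\in xH^1$. Some $x_0$ with $e\in x_0H^1$ therefore has $X(x_0)\ge q(p)$.

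Lemma 4 now gives $2\le n^2q(p)^{-n^2}\operatorname{dist}(a,b)$. □

**Lemma 6.** Candidate availability
*Some assignment $\varphi'$ listed in step 4 is such that $g\circ\varphi'$ has error at most $\varepsilon/2$.*

*Proof.* Two symbols of $\Gamma$ in the same bin are at distance at most $4\tau/5$. By Lemma 5, exchanging them at any one position changes $F$ with probability below $p$.

Draw $w$ from $\nu^r$, and resample its symbols one at a time from $\nu$ conditioned on their bins. At each step the other positions are distributed as $\nu^{r-1}$, independently of the two symbols being exchanged. The first and last words thus receive different labels with probability at most $rp$.

These two words are independent given their sequence of bins. So the majority label $\bar F$ for that sequence differs from $F$ with probability at most $rp$. Extend $\bar F$ arbitrarily to sequences that use the extra bin. Symbols outside $\Gamma$ have probability at most $2\gamma$, so $\mu^t$ and $\nu^t$ are within $2\gamma Nr=\tau/40$ in total variation for all $t\le r$. Since $\tau\le p$, we have $\Pr[F\ne\bar F]\le2rp$ under $\mu^r$.

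Let $\varphi'$ be the listed assignment with the same profile as $\varphi$. The joint distributions of a symbol's bin and value under the two assignments are within $\gamma N$ in total variation. For sequences of $r$ symbols they are within $\gamma Nr\le rp$. Whether the label agrees with $\bar F$ depends only on this sequence of bins and values. Hence $\Pr[g\circ\varphi'\ne\bar F]\le3rp$, and the error of $g\circ\varphi'$ is at most $5rp=\varepsilon/2$. □

**Lemma 7.** Polynomial time
*For fixed $M$, Algorithm 1 has runtime and inverse tolerance polynomial in $N$, $r$ and $1/\varepsilon$.*

*Proof.* Both $1/\tau$ and $1/\gamma$ are polynomially bounded. Step 1 uses $N$ queries.

Step 2 has $\mathcal{O}(N^d)$ entries. The average label of the words in $u\Sigma^{r-|uv|}v$ under $\mu^r$ is within $\tau/20$ of $A(u,v)$, by the total variation bound above. This average is a ratio of two expectations whose denominator is at least $\gamma^d$. Two queries of tolerance $\tau\gamma^d/100$ estimate it to within $\tau/20$.

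Distinct centres are at positive true distance, so they have distinct values. There are thus at most $n+1$ bins. A profile has at most $n(n+1)$ entries, each a multiple of $\gamma$ in $[0,2]$, so there are polynomially many profiles. Step 4 processes the symbols in turn, keeping one partial assignment for each attainable partial profile. Step 5 makes $2^n$ queries for each listed assignment. □

**Theorem 3.** *Fix an aperiodic memory $M$. For every $M$-alternation and every unknown $\mu$, Algorithm 1 returns an $M$-alternation with error at most $\varepsilon$ under $\mu^r$. Its runtime and inverse tolerance are polynomial in $N$, $r$ and $1/\varepsilon$. The same error is achievable from examples with random exceptions at rate at most $\eta_0<1/2$, in time polynomial also in $1/(1-2\eta_0)$.*

*Proof.* Step 5 loses at most $\varepsilon/2$ against the candidate of Lemma 6. The rest follows from Lemma 7 and Kearns's simulation. □

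## 5 The cost of counting

The hard instances below are sums of hidden residues. Two words give correlated evidence about a given nontrivial character of such a sum only if their symbol counts are congruent.

**Lemma 8.** Rare collisions
*Let $p\ge2$ and $N\ge8r$. Two independent uniform words in $\Sigma^r$ have congruent counts modulo $p$ for every symbol with probability at most $\beta=(8r/N)^{r/2}$.*

*Proof.* Fix the first word. Call a position of the second word *old* if its symbol occurs in the first word or earlier in the second. Given the past, each position is old with probability at most $2r/N$.

If the counts are congruent, any symbol found only in the second word occurs there at least twice. At least $r/2$ positions are then old. A union bound gives $2^r(2r/N)^{r/2}=\beta$. □

**Theorem 4.** *Let $M$ be a memory that is not aperiodic, and let $N\ge8r$. Suppose that a learner makes at most $Q$ statistical queries of tolerance $\tau\le1/(4n)$ under the uniform distribution on $\Sigma^r$. Suppose also that, for every $M$-alternation and all legal answers, it achieves error at most $1/(2n)$ with probability at least $1/2$. Then*

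$$\frac{Q+1}{\tau^2}\ge\frac{1}{2n^2}\left(\frac{N}{8r}\right)^{r/2}.$$

*Proof.* Identify a group of prime order $p\le n$ in $M$ with $\mathbb{Z}_p$. Let $g$ be $+1$ only at its zero, and choose $\varphi:\Sigma\to\mathbb{Z}_p$ uniformly at random. With $\zeta$ a primitive $p$-th root of unity, expand a query as

$$\psi(w,g(z))=\sum_{j\in\mathbb{Z}_p}h_j(w)\zeta^{jz},\qquad|h_j(w)|\le1.$$

Answer it with $\mathbb{E}_wh_0(w)$, which does not depend on $\varphi$.

For $j\ne0$, the expectation $\mathbb{E}_\varphi\zeta^{j(\varphi(w)-\varphi(w'))}$ is zero unless the counts of $w$ and $w'$ are congruent. Lemma 8 therefore gives

$$\mathbb{E}_\varphi\big|\mathbb{E}_wh_j(w)\zeta^{j\varphi(w)}\big|^2\le\beta.$$

By the triangle inequality and Markov's inequality, our answer is off by more than $\tau$ with probability at most $p^2\beta/\tau^2$.

Treat the error of the final hypothesis as one more query. Our answer to it is the error against the label $g(z)$ for an independent uniform $z$, which is at least $1/p$. If all $Q+1$ answers are legal, the true error is at least $1/p-\tau>1/(2n)$. The success guarantee thus requires $(Q+1)p^2\beta/\tau^2\ge1/2$. □

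**Theorem 5.** *Let $M$ be a finite monoid. The $M$-alternations are learnable from statistical queries under all distributions $\mu^r$, with runtime and inverse tolerance polynomial in $N$, $r$ and $1/\varepsilon$, if and only if $M$ is aperiodic.*

*Proof.* Combine Theorem 3 with Theorem 4, taking $N=32r$. □

## 6 Discussion and conclusion

Efficient learning and the absence of modulo counting have been offered as two separate virtues of restricted phonological models. For statistical learners facing random words and a fixed memory, they are the same property. The gap between the two sides is polynomial against exponential. Moreover, the efficient side is much larger than the tier-based classes, so this kind of learnability does not by itself single out tiers.

Several restrictions should be kept in view. First, our exponents are very large, and the algorithms are not practical as stated. Some dependence on the memory is unavoidable for statistical queries. The parity of hidden bits on the last $k$ symbols has an aperiodic memory, yet the proof of Theorem 4 applies to it at $r=k$.

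Second, each example identifies the alternant at a known site. We do not learn whole functions from unaligned outputs. The assignment we return predicts accurately, but it need not be the one induced by the true underlying forms.

Third, the lower bound is unconditional only for statistical queries, and it concerns words of one length. It does not apply when other audible material reveals the count, as can happen with output-oriented processes.

Finally, apart from the factor $\Lambda$ in Theorem 2, symbols are independent and identically distributed. Whether the same dichotomy holds for every finite-state source of words remains open.
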